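# The odds of training a neural network — Why the true barrier for randomised algorithms is not 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bastounis, Hansen and Vlačić proved that no randomised algorithm reading its data to finite precision can train a fixed ReLU network to near-optimality with probability above $1/2$. We ask what the best probability really is, and we determine it. Take the mean square error with tolerance $\epsilon$ and any ReLU architecture with at least two inputs. For sufficiently many samples and sufficiently fine output accuracy, the answer is exactly $1/\lceil 1/(4\epsilon)\rceil$. For algorithms that must halt, it is exponentially small in the number $r$ of samples. Among continuous o-minimal activations, the best probability can be arbitrarily small precisely for those with the universal approximation property. We also locate the phase transition. For ReLU networks of width at least five, training is computable while $r$ is below a constant multiple of the number of parameters. Beyond a larger multiple, the best probability is of order $\epsilon+1/r$ in every fixed input dimension.

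## 1. Introduction

A neural network (NN) that nearly minimises a training cost always exists, since the cost is bounded below. Bastounis, Hansen and Vlačić [1] showed that it need not be computable. Their algorithms may read well-separated classification data to any finite precision. Yet none of them succeeds on all inputs with probability greater than $1/2$.

Related barriers in optimisation and inverse problems are stated with the constants $1/2$ and $2/3$ [2, 6]. Such constants leave room for optimism, because a method that trains any network correctly half of the time would be remarkable. The result of [1] does not say whether anything like it exists. This raises the question:

> *With what probability can a neural network actually be trained?*

### 1.1. Main theorems – The exact power of randomised training

We answer this question in the model of [1], and for the classification functions used there.

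(I) **Theorem 2.2.** The optimal probability of computing an $\epsilon$-approximate minimiser of the mean square error is $1/\lceil1/(4\epsilon)\rceil$. Algorithms that always halt succeed only with exponentially small probability.

(II) **Theorem 2.4.** Among tame activations, the optimal probability can be arbitrarily small if and only if the universal approximation theorem holds.

(III) **Theorem 3.1.** The collapse occurs when the number of samples is proportional to the number of parameters, whatever the depth. As $\epsilon\to0$, the optimal probability for $r$ samples in dimension $d$ never drops below $1/(rd+1)$. This floor is sharp up to an absolute constant.

### 1.2. Infinitely many phase transitions

Generalised hardness of approximation [2, 9] concerns thresholds in the tolerance at which a problem abruptly becomes harder. Theorem 2.2 exhibits infinitely many such thresholds in one problem. The optimal probability is $1$ for $\epsilon\ge1/4$, and it drops from $1/k$ to $1/(k+1)$ as $\epsilon$ passes below $1/(4k)$. The value $1/2$ is correct only for $1/8\le\epsilon<1/4$.

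## 2. Main Results I – The optimal probability of computing a trained NN

Fix $d\ge2$ and $a\in[1/2,1]$. Following [1], define $f:[0,1]^d\to\{0,1\}$ by
$$f(x)=1\iff x_1>0\text{ and }\lceil a/x_1\rceil\text{ is odd}.$$
Let $\Omega_{r,\delta}$ consist of the *well-separated and stable* training sets $\mathcal T=(x^1,\dots,x^r)$ in $[0,1]^d$. This means that $\|x^i-x^j\|_\infty\ge2\delta$ for $i\ne j$, and that $f$ is constant on the open $\ell^\infty$-ball of radius $\delta$ about each $x^j$. The separation used in [1] is
$$\delta_r=[(4r+3)(4r+4)]^{-1}.$$
Algorithms are given the labels $y=(f(x^j))_{j\le r}$. For fixed $\delta$ they could equally read them from a finite table.

Let $\mathcal{NN}_{\mathbf N,L}$, with $L\ge2$, be the set of fully connected networks with $d$ inputs, hidden widths $N_1,\dots,N_{L-1}$, activation $\sigma$, and one affine output ($N_L=1$). We call $\sigma$ *tame* if it is continuous and definable in an o-minimal expansion of the real field. ReLU, leaky ReLU, sigmoid, tanh, softplus, ELU, SiLU and GELU are all tame [8, 19].

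Write $\varphi(\mathcal T)=(\varphi(x^j))_{j\le r}$, and set
$$\mathcal R(u,y)=\frac1r\|u-y\|_2^2,\qquad m(\mathcal T)=\inf_{\varphi\in\mathcal{NN}_{\mathbf N,L}}\mathcal R(\varphi(\mathcal T),y).$$
The constant network $1/2$ shows that $m(\mathcal T)\le1/4$. A network $\phi$ is an *$\epsilon$-minimiser* if $\mathcal R(\phi(\mathcal T),y)\le m(\mathcal T)+\epsilon$.

As in [1], the task is only to evaluate such a network on the training set. Given an accuracy $\tau>0$, an output $v\in\mathbb R^r$ is *correct* if $\|v-\phi(\mathcal T)\|_\infty<\tau$ for some $\epsilon$-minimiser $\phi$. An algorithm accesses $\mathcal T$ through an *oracle* $O=(O_\kappa)_{\kappa\ge1}$, where $O_\kappa\in(2^{-\kappa}\mathbb Z)^{rd}$ and $\|O_\kappa-\mathcal T\|_\infty\le2^{-\kappa}$.

**Definition 2.1 (Optimal success probabilities).** Let $\mathrm P=\mathrm P(r,\epsilon,\tau,\delta)$ be the supremum of all $p$ for which some randomised algorithm returns a correct output with probability at least $p$, for every $\mathcal T\in\Omega_{r,\delta}$ and every oracle for $\mathcal T$. Define $\mathrm P^{\rm h}$ in the same way, allowing only algorithms that halt almost surely on every input.

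Our upper bounds hold for the randomised general algorithms of [1], which include randomised Turing and Blum–Shub–Smale machines. The algorithms we construct are general algorithms, and for ReLU they are Turing machines.

**Theorem 2.2 (The exact barrier).** *Let $\sigma$ be tame and not a polynomial. There is an integer $w=w(\sigma)$ such that, for every architecture with $N_1\ge w$ and all $\epsilon,\tau>0$, the following hold for all sufficiently large $r$ and all $\delta\le\delta_r$.*

*(i) (The optimal probability).*
$$\frac1{\lceil1/(4\epsilon)\rceil}\le\mathrm P\le\frac1{\lceil1/(4\epsilon+8\tau)\rceil}.$$
*In particular, $\mathrm P=1/\lceil1/(4\epsilon)\rceil$ whenever $\tau$ is small enough in terms of $\epsilon$.*

*(ii) (Crude outputs remain hard). If $\tau<1/4$, then $\mathrm P\le32\epsilon/(1-4\tau)^2$.*

*(iii) (Halting has an exponential price). If $\tau<1/4-\sqrt\epsilon/2$, then*
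$$e^{-Cr}\le\mathrm P^{\rm h}\le e^{-cr},$$
*where $c,C>0$ depend only on $\epsilon$ and $\tau$.*

*One may take $w=1$ if $\sigma$ has a finite limit at $-\infty$ or $+\infty$. For ReLU it suffices that $r\ge C(\epsilon,\tau)\prod_{\ell=1}^{L-1}(N_\ell+1)$.*

**Remark 2.3 (Comparison with the barrier at $1/2$).** The theorem in [1] covers costs for which $\mathcal R(u,y)\le\epsilon$ forces $\|u-y\|_\infty\le\hat\epsilon$, where $\hat\epsilon<1/2$. For the mean square error this requires $\epsilon<1/(4r)$. Since $\mathrm P$ is monotone in $\epsilon$, part (ii) shows that in that regime $\mathrm P\to0$ as $r\to\infty$.

The constant $1/2$ cannot be improved for that whole class of costs at once. For the cost $\min\{\|u-y\|_\infty,2\epsilon\}$, toss a coin, and either return any network or search for one of cost below $\epsilon$. This succeeds with probability at least $1/2$. A sharper answer must therefore depend on the cost; see also Proposition 3.3.

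**Theorem 2.4 (The price of universal approximation).** *For tame $\sigma$ the following are equivalent.*

*(a) Networks with activation $\sigma$ and one hidden layer of arbitrary width are dense in $C(\mathbb R^d)$, for uniform convergence on compact sets.*

*(b) For some architecture, $\inf_{r,\epsilon,\tau,\delta}\mathrm P=0$.*

*If $\sigma$ is a polynomial of degree at most $k$, where $k\ge1$, then*
$$\mathrm P\ge\frac12\binom{d+2k^{L-1}}{d}^{-1}\quad\text{for all }r,\epsilon,\tau,\delta.$$

### 2.1. Interpreting Theorems 2.2 and 2.4

(I) *Guessing the loss is optimal.* The algorithm attaining (i) guesses the optimal cost to within $\epsilon$, then searches until it reaches its guess.

(II) *Restarts do not help.* The upper bounds also apply to running many copies of an algorithm and keeping the best result. A copy that guessed too low never stops, and it cannot be told apart from one that needs more digits.

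(III) *The same number counts checkpoints.* Suppose that a deterministic procedure may run forever but releases at most $k$ networks, one of which must be an $\epsilon$-minimiser. Choosing a release at random gives $\mathrm P\ge1/k$. For large $r$, the least possible $k$ is thus $\lceil1/(4\epsilon)\rceil$, attained by running all guesses in parallel.

(IV) *The results concern the worst case.* As in [1], weights and running times are unrestricted. The proof of Lemma 5.6 gives a deterministic algorithm that never errs and halts on Lebesgue-almost every input. The barrier comes from degenerate data, where the labels leak into a feature too small to have been seen yet.

## 3. Main Results II – Computability ends at the interpolation threshold

The sample size required in [1] and in Theorem 2.2 is exponential in the depth. The true threshold is governed by
$$W=2N_1+\sum_{\ell=2}^LN_\ell(N_{\ell-1}+1),$$
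the number of parameters of the same architecture with a single input. For fixed $d$, this is comparable to the total number of parameters.

**Theorem 3.1 (The phase transition and the floor).**

*(i) (Few samples – training is computable). Let $\sigma$ be ReLU, let all hidden widths be at least $5$, and let $r\le W/70$. For all $\epsilon,\tau,\delta$, some deterministic algorithm always halts with a correct output.*

*(ii) (Many samples – the probability collapses). Let $\sigma$ be tame and not a polynomial, let $N_1\ge2w(\sigma)$, and let $r>6W+1$. There is $\delta_0>0$ such that, for all $\delta\le\delta_0$ and all $\epsilon,\tau>0$,*
$$\mathrm P\le\frac{4r(\epsilon+2\tau)+5}{r-6W-1}.$$
*For these $\delta$, Theorem 2.2(iii) holds as soon as $r\ge C(\epsilon,\tau)W$.*

*(iii) (A floor independent of the tolerance). For every tame $\sigma$, every architecture and all $r,\epsilon,\tau,\delta$, we have $\mathrm P\ge1/(rd+1)$.*

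*(iv) (The floor is sharp). There is an absolute constant $C$ with the following property. For a single ReLU neuron ($L=2$, $N_1=1$), every $r\ge r_0(d)$, and all sufficiently small $\epsilon,\tau,\delta$, we have $\mathrm P\le C/(rd)$.*

The lower bound in Theorem 2.2(i) holds for every $r$. Hence, in the setting of (ii), if $r\ge13W$ and $\tau\le\epsilon\le1$, then
$$\mathrm P\asymp\epsilon+\frac1r,$$
with constants depending only on $d$. For ReLU networks of width at least five, linear growth of $W$ with $r$ is therefore necessary and sufficient for training to be computable at every separation.

**Remark 3.2 (Separation and dimension).** The number $\delta_0$ depends on $r$, $a$, $\sigma$ and the architecture. It cannot be replaced by $\delta_r$: at polynomial separation, ReLU networks with $\sqrt r$ parameters, up to logarithmic factors, interpolate all labels [21]. We do not determine the dependence of $\mathrm P$ on $d$ for architectures other than the one in (iv).

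The number $1/4$ in Theorem 2.2 is the cost of the best constant prediction on balanced labels. The same principle governs other standard costs.

**Proposition 3.3 (Other cost functions).** *Let $\sigma$ and $N_1$ be as in Theorem 3.1(ii). Replace $\mathcal R(u,y)$ by $\frac1r\sum_j\mathcal L(u_j,y_j)$, where $\mathcal L\ge0$ is definable in the same structure as $\sigma$ and is $1$-Lipschitz in its first argument. Suppose that $\inf\mathcal L(\cdot,0)=\inf\mathcal L(\cdot,1)=0$, and that for some $v_*$ and $R>0$,*
$$\mathcal L(v_*,0)=\mathcal L(v_*,1)=R,\qquad\mathcal L(v,0)+\mathcal L(v,1)\ge2R\quad\text{for all }v.$$
*Then, for $r\ge C(\epsilon,\tau,R)W$ and sufficiently small $\delta$,*
$$1/\lceil R/\epsilon\rceil\le\mathrm P\le1/\lceil R/(\epsilon+2\tau)\rceil.$$

This covers the mean absolute error ($R=1/2$) and the cross entropy with a sigmoid output ($R=\log2$).

## 4. Connection to previous work

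(i) ***Barriers for computing NNs.*** The problem, the function $f$, and the idea of lifting one class slightly off a line are from [1]. Related probabilistic barriers appear in [2, 6, 9]. In [2], the bounds are $1/2$ for halting algorithms and $2/3$ for the others, and the latter is attained on a constructed class of inputs. Deterministic non-computability of the weights is proved in [3, 13]. Matena and Raffel [15] give examples in which the optimal loss is discontinuous in the data. We know of no earlier bound below $1/2$ for this training problem.

(ii) ***Advice and randomness in computable analysis.*** Ziegler [23] uses nested limits, called flags, to bound the discrete advice needed in linear algebra and geometry. Lemma 5.2 is a probabilistic version of his argument. Lemma 5.6 uses Hertling's levels of discontinuity [10], and guessing the value of a semicomputable quantity is a standard device. Random advice is studied in [4, 5], and probabilities of the form $1/k$ are familiar from Pitt's work on inductive inference [16]. Our task is to construct flags of optimal length inside the training problem.

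(iii) ***Memorisation.*** Sontag [18] proved that interpolating arbitrary data requires linearly many parameters, and Siegel [17] quantified the separation at which this happens. Lemma 5.8 rests on a dimension count of Sontag's kind, and it is closely related to the dp-minimality of o-minimal theories [7]. We need more than the failure of interpolation: Lemma 5.9 controls how far the optimal cost can fall when one point moves. The construction for Theorem 3.1(i) follows ideas of Huang [12] and Yun, Sra and Jadbabaie [22]. Counting affine pieces along a line is standard [1, 20].

## 5. Proofs of the main results

### 5.1. Definitions and facts from o-minimal geometry

Fix an o-minimal structure in which $\sigma$ is definable, with real parameters allowed. Infima, limits and derivatives of definable functions are definable. We use the following facts [8, Chapters 3, 4 and 7].

- **(O1)** For every $k$, a definable function of one variable is $C^k$ and monotone on each interval of the complement of some finite set. In particular, it has one-sided limits in $[-\infty,\infty]$. In a definable family, the number of intervals can be bounded uniformly.
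- **(O2)** Given finitely many definable sets and functions, there is a finite cell decomposition that partitions each set and on whose cells the functions are continuous.
- **(O3)** Projections do not increase dimension, and projections with finite fibres preserve it. If $S$ is definable and nonempty, then $\dim(\operatorname{cl}S\setminus S)<\dim S$.

By (O2) and (O3), the discontinuities of a definable function on $S\neq\emptyset$ form a set of dimension less than $\dim S$. Indeed, they lie in the frontiers of the cells.

We say that a property holds *eventually in $u_1,\dots,u_n$* if
$$\exists\eta_1>0\ \ \forall u_1\in(0,\eta_1)\ \cdots\ \exists\eta_n>0\ \ \forall u_n\in(0,\eta_n):\ \text{the property holds}.$$
This notion is preserved by finite conjunctions and by inserting further variables anywhere in the list. A witness can be chosen one variable at a time, each as small as we wish. By (O1), every bounded definable function $F$ has an iterated limit
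$$\operatorname{Lim}F=\lim_{u_1\downarrow0}\cdots\lim_{u_n\downarrow0}F.$$
For each $\gamma>0$, we have $|F-\operatorname{Lim}F|<\gamma$ eventually.

For a number, vector or function $u$, write $\bar u$ for its truncation to $[0,1]$. Truncation does not increase the squared error against any label. By the Cauchy–Schwarz inequality,
$$u^2+(1-u')^2\ge\tfrac12\big(1-|\bar u-\bar u'|\big)^2\qquad(u,u'\in\mathbb R).\tag{5.1}$$

The restrictions $\psi(t)=\varphi(t,0,\dots,0)$ of networks to the first axis form a definable family $(\psi_\theta)_{\theta\in\mathbb R^W}$. By (O1), there is $\Pi\ge1$ such that each $\psi_\theta$ has at most $\Pi$ monotone pieces. Hence
$$\bar\psi_\theta\text{ has total variation at most }\Pi.\tag{5.2}$$
For the ReLU, which we denote by $\rho$, layer $\ell$ splits each affine piece into at most $N_\ell+1$ pieces. In that case we may take $\Pi=\prod_{\ell=1}^{L-1}(N_\ell+1)$.

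### 5.2. Randomised algorithms and flags of training sets

Fix an algorithm and the labels. Let $\nu_O(B)$ be the probability that the algorithm, given the oracle $O$, halts with output in the Borel set $B$. Let $\nu_O^\kappa(B)$ be the probability that it does so having consulted only $O_1,\dots,O_\kappa$.

We use only two properties: $\nu_O^\kappa$ depends only on $O_1,\dots,O_\kappa$, and $\nu_O^\kappa\uparrow\nu_O$. Both follow from the axioms of a randomised general algorithm in [1].

Call an oracle *strict* if $\|O_\kappa-\mathcal T\|_\infty<2^{-\kappa}$ for all $\kappa$. Rounding gives a strict oracle for every input.

**Lemma 5.1.** *Let $O$ be a strict oracle for $\mathcal T$, and let $\gamma>0$. Every input $\mathcal T'$ sufficiently close to $\mathcal T$ has a strict oracle $O'$ such that $\nu_{O'}(B)\ge\nu_O(B)-\gamma$ for all Borel sets $B$.*

*Proof.* Choose $\kappa$ such that the measure $\nu_O-\nu_O^\kappa$ has mass at most $\gamma$. If $\mathcal T'$ is close enough to $\mathcal T$, it has the same labels, and $O_1,\dots,O_\kappa$ are strict approximations to it. Extend them by rounding to an oracle $O'$. Then $\nu_{O'}\ge\nu_{O'}^\kappa=\nu_O^\kappa$. ∎

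**Lemma 5.2.** *Let $h\mapsto\mathcal T(h)\in\Omega_{r,\delta}$ be continuous on $[0,1]^q$, with constant labels. For $0\le k\le q$, put $\mathcal T_k=\mathcal T(h_1,\dots,h_k,0,\dots,0)$. Suppose that, eventually in $h_1,\dots,h_q$, some $K$ of the $\mathcal T_k$ have pairwise disjoint sets of correct outputs. Then $\mathrm P\le1/K$.*

*Proof.* Consider an algorithm that succeeds with probability at least $p$ on every input, and let $\gamma>0$. Start from a strict oracle for $\mathcal T_0$. Choose $h_1,\dots,h_q$ in turn, each small enough both for the hypothesis and for Lemma 5.1 applied to the preceding oracle. This gives strict oracles $O^0,\dots,O^q$.

Let $B_k$ be the open set of correct outputs for $\mathcal T_k$. Then
$$\nu_{O^q}(B_k)\ge\nu_{O^k}(B_k)-q\gamma\ge p-q\gamma.$$
Summing over $K$ disjoint sets gives $K(p-q\gamma)\le1$. Let $\gamma\to0$. ∎

**Lemma 5.3.** *If $\mathcal T$ and $\mathcal T'$ have the same labels and share a correct output, then $|m(\mathcal T)-m(\mathcal T')|\le\epsilon+2\tau$.*

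*Proof.* Call the optimal costs $m\le m'$, and assume $m'>m+\epsilon$. The value vectors of two $\epsilon$-minimisers are within $2\tau$ in $\ell^\infty$. The triangle inequality gives $\sqrt{m'}-\sqrt{m+\epsilon}\le2\tau$. Multiply by $\sqrt{m'}+\sqrt{m+\epsilon}$, which is at most $1$. ∎

### 5.3. Lemmas common to the main theorems

We first extract a saturating function from any non-polynomial activation.

**Lemma 5.4.** *Let $\sigma$ be tame and not a polynomial. There are $w\in\mathbb N$ and a continuous $g:\mathbb R\to\mathbb R$, with $g(0)=0$ and $g(+\infty)=1$, for which the following holds. If $N_1\ge kw$, then every function*
$$c_0+\sum_{i=1}^kc_i\,g(\lambda_ix_{j_i})$$
*can be approximated arbitrarily well on any finite set by networks in $\mathcal{NN}_{\mathbf N,L}$. If $\sigma$ has a finite limit at $-\infty$ or $+\infty$, one may take $w=1$.*

*Proof.* It suffices to obtain $g$ as a pointwise limit of networks with one hidden layer of width $w$. Indeed, (O1) gives a point $b$ with $\sigma'(b)\ne0$, and
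$$\frac{\sigma(b+\eta z)-\sigma(b)}{\eta\,\sigma'(b)}\to z\qquad(\eta\to0).$$
Thus each further layer can approximate the identity.

If $\sigma$ has a finite limit $A$ at $\pm\infty$, choose $b$ with $\sigma(b)\ne A$, and take $g(z)=(\sigma(b\pm z)-\sigma(b))/(A-\sigma(b))$. In general there are two cases.

*Case 1: $|\sigma(t)|\le t^{k-1}$ for some $k\in\mathbb N$ and all large $t$.* By (O1), $\sigma^{(k)}$ has a limit at $+\infty$. The growth bound forces this limit to be $0$. By the mean value theorem, the $k$th finite difference $\Delta_\eta^k\sigma(t)$ tends to $0$ as $t\to+\infty$, for every step $\eta$.

By Fréchet's theorem, a continuous function whose $k$th differences all vanish is a polynomial. Hence $\Delta_\eta^k\sigma(b)\ne0$ for some $\eta$ and $b$. Take $w=k+1$ and
$$g(z)=1-\Delta_\eta^k\sigma(b+z)/\Delta_\eta^k\sigma(b).$$

*Case 2: there is no such $k$.* For large $t$, the function $\sigma$ is $C^2$ and nonzero, and $t\sigma'(t)/\sigma(t)$ has a limit. This limit is $+\infty$, since otherwise integration would put us in Case 1. Thus $\omega=\sigma/\sigma'$ is positive for large $t$, and $\omega(t)/t\to0$. The derivative $\omega'$ has a limit, which must therefore be $0$.

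It follows that $\omega(b-u\omega(b))/\omega(b)\to1$ as $b\to\infty$, uniformly for bounded $u$. Hence
$$\log\frac{\sigma(b-z\omega(b))}{\sigma(b)}=-\int_0^z\frac{\omega(b)}{\omega(b-u\omega(b))}\,du\longrightarrow-z.$$
Take $w=1$ and $g(z)=1-e^{-z}$. ∎

We next give two algorithms. Let $Q_\kappa$ be the closed box of radius $2^{-\kappa}$ about $O_\kappa$. Both algorithms run through all pairs consisting of a precision $\kappa$ and a network with rational parameters, until a certain test is passed. They then evaluate that network to accuracy $\tau$, refining the box as necessary.

For ReLU, we may decrease $\tau$, and in Lemma 5.6 also $\epsilon$, to rational numbers. All tests are then decidable by the Tarski–Seidenberg theorem.

**Lemma 5.5.** *For every continuous $\sigma$ and all $r,\epsilon,\tau,\delta$, we have $\mathrm P\ge1/\lceil1/(4\epsilon)\rceil$.*

*Proof.* Let $K=\lceil1/(4\epsilon)\rceil$, and draw $j$ uniformly from $\{1,\dots,K\}$. If $j=K$, use the constant network $1/2$. Otherwise, search for a network whose cost is below $j/(4K)$ throughout some $Q_\kappa$.

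If $m(\mathcal T)\ge(K-1)/(4K)$, the choice $j=K$ succeeds. Otherwise $(j-1)/(4K)\le m(\mathcal T)<j/(4K)$ for some $j<K$. For this $j$ the search ends, by continuity of the cost. It finds an $\epsilon$-minimiser, because $1/(4K)\le\epsilon$. ∎

**Lemma 5.6.** *Suppose that, for each choice of labels, the cost of the network with parameters $\theta$ equals $F(\theta,z(\mathcal T))$. Here $z$ is a polynomial map into $\mathbb R^D$, and $F\ge0$ is continuous and definable. Then $\mathrm P\ge1/(D+1)$.*

*Proof.* Put $F_*(z)=\inf_\theta F(\theta,z)$ and $S_D=\mathbb R^D$. Recursively, let $S_{j-1}\subset S_j$ be the set of discontinuities of $F_*|_{S_j}$. By §5.1, $\dim S_j\le j$ and $S_{-1}=\emptyset$.

Draw $j$ uniformly from $\{0,\dots,D\}$. Search for $\kappa$ and a rational $\theta$ such that
$$F(\theta,z')<F_*(z')+\epsilon\qquad\text{for all }z'\in z(Q_\kappa)\cap S_j.$$
For one value of $j$ we have $z(\mathcal T)\in S_j\setminus S_{j-1}$. For this value, any network passing the test is an $\epsilon$-minimiser. Some network does pass it, since $F_*|_{S_j}$ is continuous at $z(\mathcal T)$. ∎

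We now define the training sets. Let $\xi_k=a/(k+1/2)$. The function $f$ is constant for $x_1\in[a/(k+1),a/k)$, with value $1$ exactly when $k$ is even. The point $\xi_k$ is at distance at least $a/((2k+1)(k+1))\ge\delta_k$ from both ends of this interval.

Let $n=\lfloor r/2\rfloor$. For $t\in\mathbb R^r$ and $h\in[0,1]^n$, let $\mathcal T(t,h)$ consist of the points
$$x^j=(t_j,0,\dots,0)\quad(j\text{ odd}),\qquad x^{2i}=(t_{2i},h_i,0,\dots,0),$$
with label $0$ for odd indices and label $1$ for even indices. We call $(x^{2i-1},x^{2i})$ the *$i$th pair*, and say that it is *lifted* if $h_i>0$.

Call $t$ *admissible* if $t_j=\xi_{k_j}$, where $k_1<\dots<k_r$ and $k_j\equiv j\pmod 2$. In that case the labels agree with $f$, and $\mathcal T(t,h)\in\Omega_{r,\delta}$ for all $h$ and all $\delta\le\delta_{k_r}$.

**Lemma 5.7.** *Let $\sigma$ and $w$ be as in Lemma 5.4, let $N_1\ge w$, and let $\tau<1/4-\sqrt\epsilon/2$. Suppose that $t$ is admissible, that $\delta\le\delta_{k_r}$, and that for some $V\ge1$,*
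$$\sum_{i=1}^n|\bar\psi_\theta(t_{2i})-\bar\psi_\theta(t_{2i-1})|\le V\qquad\text{for all }\theta.\tag{5.3}$$
*There are $c,C>0$, depending only on $\epsilon$ and $\tau$, such that $e^{-Cr}\le\mathrm P^{\rm h}\le e^{-cr}$ whenever $r\ge CV$.*

*Proof. Upper bound.* Since $4\epsilon<(1-4\tau)^2$, we can choose $\beta\in(0,1-4\tau)$ with
$$2\epsilon+2\beta\le\tfrac12(1-\beta)(1-4\tau-\beta)^2.\tag{5.4}$$
Put $b=\lfloor\beta n\rfloor$. If $C$ is large enough, then $b\ge1$ and $V/\beta\le\beta b/2$.

For $U\subset\{1,\dots,n\}$ of size $b$, form $\mathcal T_U$ by lifting the pairs outside $U$ to a common positive height. Lemma 5.4, applied to $g(\lambda x_2)$ with $\lambda\to\infty$, gives $r\,m(\mathcal T_U)\le b$. The values $u$ of an $\epsilon$-minimiser therefore satisfy
$$\|u-y\|_2^2\le b+\epsilon r\le(2\epsilon+2\beta)n.\tag{5.5}$$

For $v\in\mathbb R^r$, define $A(v)=\{i:|\bar v_{2i}-\bar v_{2i-1}|\ge2\tau+\beta\}$. Suppose that $\|v-u\|_\infty<\tau$. For $i\notin A(v)$ we have $|\bar u_{2i}-\bar u_{2i-1}|\le4\tau+\beta$. So (5.1), (5.4) and (5.5) give $|A(v)|\ge\beta n$. For $i\in A(v)$ we have $|\bar u_{2i}-\bar u_{2i-1}|\ge\beta$. So (5.3) gives $|A(v)\cap U|\le V/\beta\le\beta b/2$.

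Now fix $v$ and draw $U$ uniformly. If $|A(v)|\ge\beta n$, then $|A(v)\cap U|$ is hypergeometric with mean at least $\beta b$. By Hoeffding's inequality for sampling without replacement [11], it falls $x$ or more below its mean with probability at most $e^{-2x^2/b}$. Hence every fixed $v$ is correct for at most a fraction $e^{-\beta^2b/2}$ of the sets $\mathcal T_U$, whatever the height.

Consider a halting algorithm with success probability at least $p$. Let $O$ be a strict oracle for $\mathcal T(t,0)$, so that $\nu_O$ is a probability measure. Let $\gamma>0$, and choose the height small enough for Lemma 5.1. Apply that lemma to the complement of the set $B_U$ of correct outputs for $\mathcal T_U$. This gives $p\le\nu_O(B_U)+\gamma$. Averaging over $U$ and letting $\gamma\to0$ yields $p\le e^{-\beta^2b/2}\le e^{-cr}$.

*Lower bound.* Every training set has an $\epsilon$-minimiser of cost at most $1/4$. Its values satisfy $\|u-y\|_1\le r/2$. Fix a rational $\tau'\in[\tau/2,\tau]$ and output $y+\tau'z$. Here the coordinates of $z$ are independent, and each equals $k\in\mathbb Z$ with probability $2^{-|k|}/3$.

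An integer vector nearest to $(u-y)/\tau'$ gives a correct output. It has $\ell^1$-norm at most $r/\tau+r/2$, so it is drawn with probability at least $3^{-r}2^{-r/\tau-r/2}$. ∎

### 5.4. Proof of Theorem 2.2

Take $w$ from Lemma 5.4, and let $t_j=\xi_j$. Part (iii) follows from Lemma 5.7 with $V=\Pi$, by (5.2). The lower bound in (i) is Lemma 5.5.

For the remaining claims we lift the points of label $1$ in stages. Fix $q\in\mathbb N$. Give the $i$th pair the height $h_k$, where $1\le k\le q$ and $k\equiv i\pmod q$. Let $\mathcal T_0,\dots,\mathcal T_q$ be as in Lemma 5.2, with arbitrary positive heights.

Divide the points into consecutive blocks of $2q$, with fewer than $2q$ left over. In $\mathcal T_k$, each block has $q$ points of label $0$ and $q-k$ points of label $1$ on the axis. Their mean label is
$$c_k=\frac{q-k}{2q-k}.$$
Let $b^k\in\mathbb R^r$ equal $c_k$ at the points on the axis and $1$ at the others. Each block contributes $qc_k$ to $\|b^k-y\|_2^2$, so $|\mathcal R(b^k,y)-c_k/2|\le2q/r$. Lemma 5.4, applied to $c_k+(1-c_k)g(\lambda x_2)$, gives
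$$m(\mathcal T_k)\le\mathcal R(b^k,y).\tag{5.6}$$

Let $u$ be the values on $\mathcal T_k$ of any network, and let $\psi$ be its restriction to the axis. The vector $b^k-y$ vanishes off the axis and sums to zero over each block. So a block contributes to $\langle\bar u-b^k,b^k-y\rangle$ at most $2q$ times the oscillation of $\bar\psi$ on that block, in absolute value. By (5.2), and counting the points left over,
$$|\langle\bar u-b^k,b^k-y\rangle|\le2q(\Pi+1).$$
Put $\eta=4q(\Pi+1)/r$. Expanding the square gives
$$\mathcal R(u,y)\ge\mathcal R(\bar u,y)\ge\mathcal R(b^k,y)+\mathcal R(\bar u,b^k)-\eta.\tag{5.7}$$
In particular, $|m(\mathcal T_k)-c_k/2|\le2\eta$.

**Proof of (i).** Let $K=\lceil1/(4\epsilon+8\tau)\rceil$. We may assume that $K\ge2$. The numbers $j/(4(K-1))$, for $0\le j<K$, are spaced by more than $\epsilon+2\tau$. The numbers $c_k/2$ decrease from $1/4$ to $0$, and
$$c_k-c_{k+1}=\frac q{(2q-k)(2q-k-1)}\le\frac1{q+1}.$$
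Choose $q$, and then $r/\Pi$, large in terms of $\epsilon$ and $\tau$. Then $K$ of the numbers $m(\mathcal T_k)$ are pairwise more than $\epsilon+2\tau$ apart. Lemmas 5.3 and 5.2 give $\mathrm P\le1/K$.

**Proof of (ii).** Let $Q=(1-4\tau)^2/(32\epsilon)$. We may assume that $Q>1$. Take $q=\lceil Q\rceil-1$, so that $1\le q<Q$.

By (5.6) and (5.7), the values $u$ of any $\epsilon$-minimiser for $\mathcal T_k$ satisfy $\mathcal R(\bar u,b^k)\le\epsilon+\eta$. If $k<k'$, then $b^k$ and $b^{k'}$ differ by at least $1/2$ in at least $\lfloor r/(2q)\rfloor$ coordinates. If $\mathcal T_k$ and $\mathcal T_{k'}$ shared a correct output, the triangle inequality on these coordinates would give
$$\Big(\frac12-2\tau\Big)^2\,\frac{\lfloor r/(2q)\rfloor}r\le4(\epsilon+\eta).$$
Since $q<Q$, this fails when $r/\Pi$ is large. Lemma 5.2 now gives $\mathrm P\le1/(q+1)\le1/Q$. ∎

### 5.5. Proof of Theorem 2.4

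For continuous $\sigma$, statement (a) holds if and only if $\sigma$ is not a polynomial [14]. In that case (b) follows from Theorem 2.2(i).

Now let $\sigma$ be a polynomial of degree at most $k$. Every network is then a polynomial of degree at most $k^{L-1}$. Its cost is
$$\frac1r\sum_j\big(\varphi(x^j)^2-2y_j\varphi(x^j)+y_j\big).$$
This is a polynomial $G$ in the parameters and in the moments
$$\frac1r\sum_j(x^j)^\alpha,\qquad\frac1r\sum_jy_j(x^j)^\alpha\qquad(|\alpha|\le2k^{L-1}).$$
One of these moments is the constant $1$. Lemma 5.6, with $F=\max\{G,0\}$ and $D=2\binom{d+2k^{L-1}}d-1$, gives the stated bound. In particular, (b) fails. ∎

### 5.6. Proof of Theorem 3.1

Part (ii) requires two further lemmas. The first shows that, along a sufficiently fast decreasing sequence, each parameter pays for at most one oscillation.

**Lemma 5.8.** *Let $(\chi_\theta)_{\theta\in\mathbb R^W}$ be a uniformly bounded definable family of functions on $\mathbb R$. Let $\gamma>0$ and $n\in\mathbb N$. Eventually in $t_1,\dots,t_{2n}$, the following holds for all $\theta$ simultaneously: $\chi_\theta$ oscillates by more than $\gamma$ on at most $W$ of the intervals $I_i=[t_{2i},t_{2i-1}]$.*

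*Proof.* The functions $\lfloor\chi_\theta/\gamma\rfloor$ take values in a fixed finite set, so they form a definable family. Each has a finite set $F_\theta$ of discontinuities. Any interval on which $\chi_\theta$ oscillates by more than $\gamma$ meets $F_\theta$. By (O3), the set
$$Z=\{(c_0,\dots,c_W):c_0,\dots,c_W\in F_\theta\text{ for some }\theta\}$$
has dimension at most $W$.

Take a cell decomposition of $\mathbb R^{W+1}$ that partitions $Z$ and each coordinate hyperplane. In each coordinate in turn, choose the band immediately above zero. This gives an open cell
$$E=\{c:0<c_j<e_j(c_0,\dots,c_{j-1})\text{ for }0\le j\le W\}.$$
Each $e_j$ is either $+\infty$, or positive and continuous on the corresponding projection of $E$. Since $E$ is open, it is disjoint from $Z$.

Fix $i_0<\dots<i_W$. We claim that eventually $I_{i_0}\times\dots\times I_{i_W}\subset E$. Suppose that the first $j$ intervals have been chosen with their product inside the projection of $E$. This product is compact, so $e_j$ has a positive lower bound on it. It suffices that $t_{2i_j}<t_{2i_j-1}$ lie below that bound.

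Thus, eventually, no $F_\theta$ meets all of $I_{i_0},\dots,I_{i_W}$. There are only finitely many choices of indices, so the lemma follows. ∎

We apply Lemma 5.8 to the truncations of the $\psi_\theta$ to $[-2,3]$. For a given network, call a pair *flat* if this truncation oscillates by at most $\gamma$ on the pair's interval.

Consider the set $\mathcal T(t,h)$ with $2k+s$ points in which exactly the first $k$ pairs are lifted. Here $t$ need not be admissible, and labels are assigned by parity. Let $E_{k,s}$ be the infimum, over all networks, of the *sum* of the squared errors. It is a bounded definable function of $t_1,\dots,t_{2k+s},h_1,\dots,h_k$. With the variables in this order, put
$$\mu(k,s)=\operatorname{Lim}E_{k,s}.$$

**Lemma 5.9.** *Let $\sigma$ be tame and not a polynomial, and let $N_1\ge2w$. Then:*

*(a) $(s-1-2W)/4\le\mu(k,s)\le s/4$;*

*(b) $\mu(k,s)\le\mu(k+1,s)$;*

*(c) $\mu(k,s+2)\le\mu(k,s)+1$ whenever $s\ge4W+2$.*

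*Proof.* (a) Eventually, every network has at least $\lfloor s/2\rfloor-W$ flat pairs among the last $s$ points. By (5.1), each of them costs at least $(1-\gamma)^2/2$. Letting $\gamma\to0$ gives the lower bound.

For the upper bound, apply Lemma 5.4 to
$$\tfrac12-\tfrac12g(\lambda x_1)+g(\lambda'x_2).$$
Given $t_1,\dots,t_{2k}$, choose $\lambda$ so that $g(\lambda t_j)$ is within $\gamma$ of $1$ for $j\le2k$. If the remaining $t_j$ are small enough, then $|g(\lambda t_j)|<\gamma$ for them. Given the heights, choose $\lambda'$ large. The resulting values are within $2\gamma$ of the labels at the first $2k$ points, and within $\gamma$ of $1/2$ at the others. Let $\gamma\to0$.

(b) Deleting the $(k+1)$st pair does not increase the optimal sum, and it leaves the other variables in their original order.

(c) Let $0<\gamma\le1/4$. For every unlifted pair $i$, insert two new variables $p_i,p_i'$ between $t_{2i-1}$ and $t_{2i}$. For any one such $i$, add points on the axis at $p_i$ and $p_i'$, with labels $1$ and $0$ respectively. The labels still alternate, so the enlarged set is of the type that defines $E_{k,s+2}$.

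Eventually in the enlarged list of variables, all of the following hold:

- the first coordinates decrease along the list;
- the original set has optimal sum below $\mu(k,s)+\gamma$;
- each of the enlarged sets has optimal sum above $\mu(k,s+2)-\gamma$;
- the conclusion of Lemma 5.8 holds for the original pairs.

Fix such values, and take a network whose sum on the original set is below $\mu(k,s)+\gamma\le s/4+\gamma$. It has at least $\lfloor s/2\rfloor-W\ge s/4\ge1$ flat unlifted pairs. One of them, say pair $i$, costs at most $1+\gamma$.

On $I_i$ the truncated network stays strictly inside $[-2,3]$. So the network itself oscillates there by at most $\gamma$. The two points added inside $I_i$ therefore cost at most $(\sqrt{1+\gamma}+\sqrt2\,\gamma)^2$. Hence
$$\mu(k,s+2)-\gamma\le\mu(k,s)+\gamma+(\sqrt{1+\gamma}+\sqrt2\,\gamma)^2.$$
Let $\gamma\to0$. ∎

We now prove the four parts of the theorem.

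**Proof of (i): Few samples.** It suffices to show that $m(\mathcal T)=0$ for every $\mathcal T$. The search for a network of cost below $\epsilon$ then always ends.

Choose an affine function $s$ with distinct positive values at the training points. If $L=2$, then $r\le N_1$, and piecewise linear interpolation in $s$ suffices. So let $L\ge3$. In every hidden layer, reserve two neurons to carry $s$ and a nonnegative running sum.

Put $p=\lfloor N_\ell/2\rfloor$ and $q=\lfloor(N_{\ell+1}-2)/3\rfloor$. We claim that layers $\ell$ and $\ell+1$ can compute, on the data, the indicator of any set $A$ of at most $pq$ training points.

Cut the ordered data into at most $p$ consecutive groups, each containing at most $q$ points of $A$. Place two knots $b$ in each gap between groups, and compute the functions $\rho(s-b)$ in layer $\ell$. Together with $s$ and the constants, they span all functions on the data that are affine on each group.

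For $i\le q$, let $u_i=\lambda(s-s_*)$ on a group whose $i$th point of $A$ lies at $s_*$. Let $u_i=1$ on a group with no such point. For large $\lambda$,
$$\sum_{i\le q}\big(\rho(u_i+1)-2\rho(u_i)+\rho(u_i-1)\big)$$
is the indicator of $A$. This proves the claim.

As the widths are at least $5$, we have $pq\ge2N_\ell N_{\ell+1}/35$. Put $\Sigma=\sum_{\ell=1}^{L-2}N_\ell N_{\ell+1}$. Use either all odd or all even $\ell$, and add the indicators of disjoint sets to the running sum. One of the two choices represents the indicator of any set of at most $\Sigma/35$ points. Finally,
$$W=\Sigma+2N_1+\sum_{\ell=2}^{L-1}N_\ell+N_{L-1}+1\le2\Sigma,$$
so $r\le\Sigma/35$.

**Proof of (ii): Many samples.** Put $\mu_k=\mu(k,r-2k)$ for $0\le k\le n$. By Lemma 5.9(a), $\mu_0\ge(r-1-2W)/4$ and $\mu_n\le1/4$.

We claim that for every $z\in[W,\mu_0]$, some $\mu_k$ lies in $[z,z+1)$. Take the least $k$ with $\mu_k<z+1$. If $k=0$ we are done. Otherwise $\mu_{k-1}\ge z+1\ge W+1$, so part (a) of the lemma gives $s:=r-2k\ge4W+2$. Parts (c) and (b) then give
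$$z+1\le\mu(k-1,s+2)\le\mu(k-1,s)+1\le\mu_k+1,$$
which proves the claim.

Let $\mathcal T_k=\mathcal T(t,(h_1,\dots,h_k,0,\dots,0))$. The points $\xi_k$ of either parity accumulate at $0$. We can therefore choose an admissible $t$, one coordinate at a time, with two properties:

- eventually in $h$, we have $|r\,m(\mathcal T_k)-\mu_k|<1/8$ for all $k$;
- the conclusion of Lemma 5.8 holds with $\gamma=1/r$.

Put $\delta_0=\delta_{k_r}$. This number does not depend on $\epsilon$ or $\tau$.

Apply the claim to each of the numbers
$$z_j=W+j\big(r(\epsilon+2\tau)+5/4\big),\qquad j=0,1,\dots,$$
that is at most $(r-1-2W)/4$. There are at least $(r-6W-1)/(4r(\epsilon+2\tau)+5)$ of them. Eventually in $h$, the corresponding values $m(\mathcal T_k)$ are pairwise more than $\epsilon+2\tau$ apart. Lemmas 5.3 and 5.2 give the bound on $\mathrm P$.

The second property of $t$ gives (5.3) with $V=W+1$. The bounds on $\mathrm P^{\rm h}$ follow from Lemma 5.7.

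**Proof of (iii): The floor.** Apply Lemma 5.6 with $z(\mathcal T)=\mathcal T$ and $D=rd$.

**Proof of (iv): Sharpness of the floor.** We lift the same points once in each of $d-1$ directions, and arrange that a near-optimal neuron can exploit only one direction at a time. Write $s$ for an affine rescaling of the first coordinate. At first we prescribe the labels and allow points to coincide.

*Step 1: The training sets.* For large $r$, write $r=5M+B+2d+1$ with $M/200\le B\le M/100$. Put $\zeta=M^{-3/4}$. The points are as follows, with all unspecified coordinates zero.

- The *frame*: $M$ points of label $0$ at each of $s=-2,-1,\frac12$, and $M$ points of label $1$ at each of $s=\frac12,1$.
- For $2\le j\le d$, the $j$th *anchor*: a point of label $1$ with $s=1$ and $x_j=1$.
- Two *outliers* at $s=1$, $d$ *markers* at $s=1/d$, and $B$ *bulk points* at $s=\zeta$, all of label $0$.

Introduce heights $h_{j,k}$, for $2\le j\le d$ and $0\le k\le B$, in lexicographic order. The height $h_{j,0}$ is the $j$th coordinate of both outliers and of the first $j$ markers. For $k\ge1$, the height $h_{j,k}$ is the $j$th coordinate of the $k$th bulk point. In $\mathcal T_{j,k}$, the heights up to $h_{j,k}$ are positive and the later ones vanish.

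Below, costs are sums of squared errors, and $o(1)$ refers to $M\to\infty$ with $d$ fixed.

*Step 2: The optimal costs.* A network with restriction $\psi$ to the axis costs $M/2+M\Delta^2$ on the frame, where
$$\Delta^2=\psi(-2)^2+\psi(-1)^2+2\big(\psi(\tfrac12)-\tfrac12\big)^2+(\psi(1)-1)^2.$$
Suppose that $\Delta\le1/100$. The three consecutive chord slopes of $\psi$ are then near $0$, $1/3$ and $1$. So $\psi$ is convex and nondecreasing, with its kink in $(-1,1/2)$. The network thus has the form
$$\max\Big\{e,\ \alpha s+\beta+\sum_{i\ge2}\omega_ix_i\Big\},$$
with $|e|\le\Delta$ and $|\psi(s)-s|\le3\Delta$ on $[0,1]$.

On $\mathcal T_{j,k}$, the network $\rho(s-\lambda x_j)$ with large $\lambda$ has cost
$$M/2+1+(d-j)/d^2+o(1)<M/2+3/2.\tag{5.8}$$
Consider any network that is at least as good. It has $\Delta=o(1)$, and the anchors force $\omega_i\le2$ for all $i$.

Call a coordinate $i\ge2$ *used* if $\omega_i<-2$. The anchor of a used coordinate has value $e$ and costs $1-o(1)$. The unused coordinates change the values at non-anchor points by at most $2d\max h$. For small heights, (5.8) therefore excludes three possibilities.

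- If no coordinate $i\le j$ is used, the outliers cost $2-o(1)$.
- If two coordinates are used, their anchors cost $2-o(1)$.
- If the only used coordinate is $i<j$, its anchor and the markers cost at least $1+(d-i)/d^2-o(1)$.

Hence $j$ is the only used coordinate. Define
$$\Lambda_{j,k}(\psi)=\frac M2+M\Delta^2+(1-e)^2+(2+j+k)e^2+(d-j)\psi(1/d)^2+(B-k)\psi(\zeta)^2.$$
Let $\lambda_{j,k}$ be its minimum over the compact set of $\psi$ with $\Delta\le1/100$ and $e\ge0$.

Up to an error that vanishes with the heights, the network above costs at least $\Lambda_{j,k}(\max\{\psi,0\})$. Conversely, every value $\Lambda_{j,k}(\psi)$ is attained up to such an error: take $\omega_j$ very negative, and $\omega_i=1-\psi(1)$ for $i\ne j$. Hence $r\,m(\mathcal T_{j,k})\to\lambda_{j,k}$ as $\max h\to0$.

*Step 3: Every move lowers the cost.* Let $\psi$ minimise $\Lambda_{j,k}$. The inequality $\Lambda_{j,k}(\psi)\le\Lambda_{j,k}(\rho)$ and convexity of the square give
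$$M\Delta^2\le(8+6B\zeta)\Delta.$$
So $\Delta<\zeta/5$ for large $M$, and $\psi(\zeta)\ge\zeta-3\Delta>e\ge0$. It follows that $\lambda_{j,k+1}<\lambda_{j,k}$ for $k<B$.

Moreover, $\lambda_{j,k}=M/2+1+(d-j)/d^2+o(1)$ uniformly in $k$, so $\lambda_{j+1,0}<\lambda_{j,B}$. The $(d-1)(B+1)$ numbers $\lambda_{j,k}$ are therefore distinct.

*Step 4: Separating the points.* Keep $r$ fixed and set $x_1=\eta(s+3)$. As $\eta\to0$, the points $\xi_k$ of either parity become dense in the range $-2\le s\le1$. So arbitrarily small shifts in $s$ move our points to distinct $\xi_k$ carrying the prescribed labels. The shifted sets lie in $\Omega_{r,\delta}$ for some $\delta>0$.

These shifts change the optimal costs by arbitrarily little, uniformly in the heights. To see this, it is enough to bound the slope in $s$ of every network of cost at most $M/2+3$, before or after the shift. Such a network has values bounded by $1+\sqrt r$ on the data. If its neuron is active at frame points from two different clusters, its slope is at most $8(1+\sqrt r)$ in absolute value. Otherwise it is constant on the clusters at $-1$ and $1/2$. That costs at least $2M/3>M/2+3$, which is impossible.

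For small $\epsilon$ and $\tau$, Lemmas 5.3 and 5.2 now give
$$\mathrm P\le\frac1{(d-1)(B+1)}\le\frac C{rd}.\qquad∎$$

### 5.7. Proof of Proposition 3.3

The lower bound is proved as in Lemma 5.5. Take $K=\lceil R/\epsilon\rceil$, the thresholds $jR/K$, and the constant network $v_*$.

For the upper bound, let $\mathcal T_k$ again have exactly its first $k$ pairs lifted. Apply Lemma 5.8 to $\chi_\theta=\min\{\mathcal L(\psi_\theta,0),2R\}$. Consider an unlifted pair on whose interval $\chi_\theta$ oscillates by at most $\gamma$. If the network has values $u,u'$ on this pair, then
$$\mathcal L(u,0)+\mathcal L(u',1)\ge\min\{\mathcal L(u',0),2R\}-\gamma+\mathcal L(u',1)\ge2R-\gamma.$$

In the other direction, choose $v_0,v_1$ with $\mathcal L(v_0,0)<\gamma$ and $\mathcal L(v_1,1)<\gamma$. Then argue as in Lemma 5.9(a) with the function
$$v_*+(v_0-v_*)g(\lambda x_1)+(v_1-v_0)g(\lambda'x_2).$$
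For small $\gamma$, these two estimates show that eventually in $t$ and $h$,
$$\big|m(\mathcal T_k)-R(1-2k/r)\big|\le R(2W+2)/r\qquad(0\le k\le n).$$
Fix an admissible $t$ for which this holds eventually in $h$.

Let $K'=\lceil R/(\epsilon+2\tau)\rceil$, so that $(K'-1)(\epsilon+2\tau)<R$. If $r/W$ is large, then $K'$ of the numbers $m(\mathcal T_k)$ are pairwise more than $\epsilon+2\tau$ apart. The conclusion of Lemma 5.3 holds for this cost because $\mathcal L$ is $1$-Lipschitz. Lemma 5.2 gives $\mathrm P\le1/K'$. ∎
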